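\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\area}{area}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mud}{\mu_{\mathrm{disk}}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Predicted locations for sorted eigenvalues]{Predicted locations for sorted eigenvalues of non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
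E.~Meckes and M.~Meckes sorted the normalized eigenvalues of an $n\times n$ complex Ginibre matrix along a spiral, and showed that the $i$th one is typically within $O(n^{-1/4})$ of a deterministic location. O'Rourke and Williams based their study of partial linear eigenvalue statistics on this estimate. We determine how far it can be improved. For the complex Ginibre ensemble, the mean error of that spiral is of order exactly $n^{-1/4}$, and the least mean error over all Borel total orders of the plane is of order exactly $n^{-3/8}$.

The lower bound $n^{-3/8}$ holds for all iid matrices whose entries have a fixed complex Gaussian component and a finite fourth moment. It is not universal: we construct a bounded, singular entry distribution for which a suitable order achieves $n^{-1/2+o(1)}$. The proof of the lower bound rests on an anti-concentration inequality for linear statistics with arbitrary Borel test functions. For the same class of matrices, this inequality shows that a locally bounded test function must be locally $H^1$ in the unit disk if its partial linear statistic, with a fixed number of eigenvalues removed, is to have a limit law.
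\end{abstract}

\maketitle

\section{Introduction}

Let $X_n$ be an $n\times n$ random matrix whose entries are independent and identically distributed (iid) with mean zero and unit variance, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X_n/\sqrt n$. By the circular law \cite{TV}, the measure
\[ \mu_n:=\frac1n\sum_{i=1}^n\delta_{\lambda_i} \]
converges almost surely to the uniform distribution $\mud$ on the unit disk.

For a Hermitian matrix one can say where each individual eigenvalue lies. If the eigenvalues of a Wigner matrix with light tails are listed in increasing order, then the $i$th one is within $n^{o(1)}$ spacings of a deterministic location \cite{EYY}. The plane has no preferred order. E.~Meckes and M.~Meckes \cite{MM} introduced one, which runs along a spiral, and proved that for the complex Ginibre ensemble the $i$th eigenvalue is typically within $O(n^{-1/4})$ of a predicted location. O'Rourke and Williams \cite[Lemma 3.3]{OW} matched most eigenvalues of an iid matrix with finite moments to the same locations, with error $n^{-1/4+o(1)}$. They used this to find the fluctuations of $\sum_i f(\lambda_i)$ after $K_n=O(n^{1/4-\eps})$ randomly chosen terms are removed. They also bounded the Wasserstein distance $W_1(\mu_n,\mud)$ by $n^{-1/4+o(1)}$.

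The Wasserstein distance is now known to be close to the eigenvalue spacing $n^{-1/2}$. Following the work of Chafa\"{\i}, Hardy, and Ma\"{\i}da \cite{CHM}, Jalowy \cite{Ja} obtained the rate $n^{-1/2}$ for the complex Ginibre ensemble, and the rate $n^{-1/2+o(1)}$ for entries with finite moments and independent real and imaginary parts. In an optimal matching, however, the label of an eigenvalue is not its rank in an order chosen in advance. We know of no improvement on the exponent $1/4$ for sorted eigenvalues, and of no obstruction to reaching $1/2$ with a better order.

In this paper we show that the best exponent for the complex Ginibre ensemble is $3/8$, and that no order does better for any iid matrix with a complex Gaussian component and a finite fourth moment. The exponent has a simple explanation. An initial segment of an order that covers half of the disk has a boundary of length at least a constant. About $n^{1/2}$ eigenvalues lie next to this boundary, so ranks fluctuate by at least $n^{1/4}$. The $i$th eigenvalue is then spread over an area of at least $n^{-3/4}$, and hence over a distance of at least $n^{-3/8}$. The main task is to prove this for non-Gaussian matrices and for orders whose initial segments have no regularity.

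\subsection{The model and notation}

\begin{definition}[iid matrix]
We call $X_n$ an \emph{iid matrix} with \emph{atom variable} $\xi$ if its $n^2$ entries are independent and distributed as the complex random variable $\xi$, whose law does not depend on $n$. When $\xi$ has density $\pi^{-1}e^{-|z|^2}$, we call the matrix a complex Ginibre matrix and write $G_n$.
\end{definition}

Our lower bounds are proved under the following condition.

\begin{assumption}\label{assump}
There is $\sigma\in(0,1]$ such that $\xi=\xi'+\sigma g$, where $g$ is standard complex normal, and $\xi'$ is independent of $g$ with $\E\xi'=0$, $\E|\xi'|^2=1-\sigma^2$, and $\E|\xi'|^4<\infty$.
\end{assumption}

\begin{definition}[Prediction error]
A \emph{Borel order} is a strict total order $\prec$ on $\C$ whose graph is a Borel subset of $\C^2$. It is deterministic, but it may depend on $n$. Let $\lambda_1^\prec\preceq\dots\preceq\lambda_n^\prec$ be the sorted eigenvalues of $X_n/\sqrt n$. The \emph{prediction error} of $\prec$ is
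\[ D(X_n,\prec):=\inf_{\gamma_1,\dots,\gamma_n\in\C}\ \E\left[\frac1n\sum_{i=1}^n|\lambda_i^\prec-\gamma_i|\right]. \]
\end{definition}

Each of $U=O(V)$, $U\ll V$, and $V\gg U$ means that $|U|\le CV$ for a constant $C$ and all large $n$, and $U=\Theta(V)$ means $V\ll U\ll V$. Constants may depend on $\xi$ and on other fixed parameters, but never on the order. We write $[n]=\{1,\dots,n\}$, $|S|$ for the cardinality of $S$, $B(z,r)$ for an open disk, and $d^2z$ or $\area$ for Lebesgue measure on $\C$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The imaginary unit is $\sqrt{-1}$.

\subsection{Predicted locations}

We begin with the Gaussian case, where our upper and lower bounds match. For $\omega>0$, the \emph{spiral order} $\prec_\omega$ of width $\omega$ compares the triples
\[ \big(\lfloor |z|/\omega\rfloor,\ \arg z,\ |z|\big),\qquad \arg z\in[0,2\pi),\quad \arg 0:=0, \]
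lexicographically. Up to conventions on null sets, the order used in \cite{MM,OW} has width $\omega=n^{-1/2}$.

\begin{theorem}[Complex Ginibre case]\label{thm:gin}
Uniformly for $n^{-1/2}\le\omega\le1$,
\begin{equation}\label{eq:spiral}
D(G_n,\prec_\omega)=\Theta\left(\omega+\frac{n^{-3/4}}{\omega}\right).
\end{equation}
Moreover, with the infimum taken over all Borel orders,
\begin{equation}\label{eq:best}
\inf_\prec D(G_n,\prec)=\Theta(n^{-3/8}).
\end{equation}
\end{theorem}

Thus no choice of predicted locations improves on $n^{-1/4}$ for the order of \cite{MM}. Widening the spiral to $n^{-3/8}$ does improve on it, and the wider spiral is optimal up to a constant. The lower bounds in Theorem \ref{thm:gin} come from our main result, which allows the prediction to be a region of any shape.

\begin{theorem}[Lower bound for every order]\label{thm:lower}
Let $X_n$ be an iid matrix whose atom variable satisfies Assumption \ref{assump}. There are $c>0$ and $n_0$, depending only on $\xi$, such that the following holds for $n\ge n_0$. For every Borel order $\prec$ and all deterministic Borel sets $\Gamma_1,\dots,\Gamma_n\subset\C$ of area at most $cn^{-3/4}$,
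\[ \E\,\big|\{i\in[n]:\lambda_i^\prec\notin\Gamma_i\}\big|\ge cn. \]
In particular, $D(X_n,\prec)\gg n^{-3/8}$ uniformly over Borel orders.
\end{theorem}

It follows that, with probability at least $c/2$, at least $cn/2$ eigenvalues miss their regions. We do not prove that this happens with probability close to one, and we prove the matching upper bound only for $G_n$.

The argument of \cite{OW} requires the total distance between the $K_n$ removed eigenvalues and their predicted locations to tend to zero. Under Assumption \ref{assump}, and with any labeling by a Borel order, this total has mean $\gg K_nn^{-3/8}$. This limits the method of sorting. It does not imply that the limit theorems of \cite{OW} fail for larger $K_n$.

One might expect Theorem \ref{thm:lower} to hold under moment conditions alone, as the results of \cite{OW} do. It does not.

\begin{theorem}[The exponent is not universal]\label{thm:example}
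There is a bounded atom variable $\xi$ with mean zero and unit variance, whose real and imaginary parts are iid and have no point masses, and there are Borel orders $\prec_n$, such that
\[ D(X_n,\prec_n)\le n^{-1/2+o(1)}. \]
The law of $\xi$ can be taken arbitrarily close, in the weak topology, to the standard complex normal law.
\end{theorem}

\subsection{Test functions for partial linear statistics}

The limit theorems \cite[Theorems 1.5 and 1.6]{OW} concern test functions that are Lipschitz near the unit disk. The inequality behind Theorem \ref{thm:lower} also limits how far this hypothesis can be weakened.

\begin{theorem}[Necessary regularity]\label{thm:test}
Let $X_n$ be an iid matrix whose atom variable satisfies Assumption \ref{assump}, and let $f:\C\to\R$ be Borel and locally bounded. Let $1\le K_n\le n/2$, and let $I_n$ be a uniformly random $K_n$-element subset of $[n]$, independent of $X_n$. Suppose that for some real numbers $b_n$ the sequence
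\[ \frac1{\sqrt{K_n}}\Bigg(\sum_{i\in[n]\setminus I_n}f(\lambda_i)-b_n\Bigg) \]
is tight. Then, for every fixed $\tau\in(0,1)$,
\begin{equation}\label{eq:besov}
\sup_{|h|\le n^{-1/2}}\int_{|z|<\tau}|f(z+h)-f(z)|^2\,d^2z\ll\frac{K_n}n.
\end{equation}
In particular:
\begin{itemize}
\item if $K_n$ is bounded, then $f\in H^1_{\mathrm{loc}}(B(0,1))$;
\item if $f=\one_E$ for a Borel set $E$ with $0<\mud(E)<1$, then $K_n\ge c\sqrt n$ for some $c>0$ and all large $n$.
\end{itemize}
\end{theorem}

For the complex Ginibre ensemble, the roles of the $H^1$ norm and of the perimeter are known from the determinantal formula for the variance; see \cite{RV,LMO}. For non-Gaussian matrices, the closest result we know is the perimeter law of Cipolloni, Erd\H{o}s, and Kolupaiev \cite{CEK2}, which sharpens \cite{CEK1}. Under moment and density assumptions that need no Gaussian component, they show that the number of eigenvalues in a fixed simply connected $C^2$ domain in the bulk has variance asymptotic to an explicit multiple of $\sqrt n$. Theorem \ref{thm:lower} calls for a different kind of estimate. We need anti-concentration rather than a large variance. We need it uniformly over Borel sets that depend on $n$, and after conditioning on the position of one eigenvalue.

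\subsection{Overview and outline}

Section \ref{sec:lower} contains the anti-concentration inequality (Theorem \ref{thm:anti}) and the proofs of Theorems \ref{thm:lower} and \ref{thm:test}. We condition until many eigenvalues have only two possible positions each. These choices form an Ising model with a bounded interaction matrix, and a Hubbard--Stratonovich transformation, used as in Bauerschmidt and Bodineau \cite{BB}, makes them conditionally independent. Conditional independence was used to bound fluctuations from below for the hierarchical Coulomb gas by Chatterjee \cite{Ch}. A lower bound on the number variance for arbitrary sets was proved for zeros of the Gaussian entire function by Nazarov and Sodin \cite{NS}.

Theorems \ref{thm:gin} and \ref{thm:example} are proved in Sections \ref{sec:gin} and \ref{sec:example}. The appendix proves the bounds on correlation functions that we need, starting from the integral formulas of Maltsev and Osman \cite{MO}.

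\section{Proof of Theorems \ref{thm:lower} and \ref{thm:test}}\label{sec:lower}

Under Assumption \ref{assump} we may write
\[ X_n=\sigma(A+G_n),\qquad A:=X_n'/\sigma,\qquad R:=\sqrt n/\sigma, \]
where $X_n'$ is an iid matrix with atom variable $\xi'$, independent of $G_n$. The eigenvalues of $A+G_n$ are $R\lambda_1,\dots,R\lambda_n$. We will condition on $A$ and work on this scale, where the spacing is of order one.

\subsection{Tools}

For deterministic $A$, let $\rho_1$ and $\rho_2$ be the one- and two-point correlation functions of the eigenvalues of $A+G_n$. Given $\kappa\in(0,1)$, we say that $A$ is \emph{$\kappa$-regular at $z$} if
\[ \|A-z\|^2\le n/\kappa\qquad\text{and}\qquad \tr\big((A-z)^*(A-z)+\kappa n\big)^{-1}\ge1+\kappa. \]
The following is proved in Appendix \ref{sec:corr}.

\begin{theorem}\label{thm:corr}
For all $\kappa,\delta\in(0,1)$ there is $M\ge1$ such that the following holds for $n\ge M$. If $A$ is $\kappa$-regular at $z_1$, then $M^{-1}\le\rho_1(z_1)\le M$. If $A$ is also $\kappa$-regular at $z_2$ and $|z_1-z_2|\ge\delta\sqrt n$, then $M^{-1}\le\rho_2(z_1,z_2)\le M$.
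\end{theorem}

\begin{lemma}\label{lem:regular}
For every $\tau\in(0,1)$ there is $\kappa\in(0,1)$ such that, with probability $1-o(1)$, the matrix $A=X_n'/\sigma$ is $\kappa$-regular at every point of $B(0,\tau R)$.
\end{lemma}

\begin{proof}
Since $\xi'$ has a finite fourth moment, $\|X_n'\|=O(\sqrt n)$ with probability $1-o(1)$; see \cite[Chapter 5]{BS}. This gives the norm condition for small $\kappa$. For $z=Ru$, the trace in the second condition equals
\[ \frac{\sigma^2}n\tr\big((X_n'/\sqrt n-u)^*(X_n'/\sqrt n-u)+\sigma^2\kappa\big)^{-1}. \]
By the theorem of Dozier and Silverstein \cite[Theorem 1.1]{DS} (or directly, if $\sigma=1$), this converges almost surely to $\sigma^2m$, where $m>0$ solves
\[ 1=\sigma^2\kappa\,m\big(1+(1-\sigma^2)m\big)+\frac{|u|^2m}{1+(1-\sigma^2)m}. \]
The convergence is uniform for $|u|\le\tau$, because singular values are $1$-Lipschitz in $u$. The right side is increasing in $m$. At $m=(1+2\kappa)/\sigma^2$ it tends to $|u|^2\le\tau^2<1$ as $\kappa\to0$, uniformly in $u$. Hence the solution satisfies $\sigma^2m>1+2\kappa$ when $\kappa$ is small.
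\end{proof}

Apart from Theorem \ref{thm:corr}, we use only one property of the eigenvalue law.

\begin{definition}[Coulomb mixture]
A random vector $(z_1,\dots,z_m)\in\C^m$ is a \emph{Coulomb mixture} if, conditionally on some random parameter $a$, it has a density
\begin{equation}\label{eq:mixture}
p_a(z_1,\dots,z_m)=\prod_{j<k}|z_j-z_k|^2\prod_{k=1}^m|\phi_{a,k}(z_k)|^2e^{-|z_k|^2},
\end{equation}
where the functions $\phi_{a,k}$ are entire. Its \emph{intensity} is the density of the measure $E\mapsto\E|\{k:z_k\in E\}|$.
\end{definition}

\begin{lemma}\label{lem:mixture}
Let $A$ be deterministic, and let $z_1,\dots,z_n$ be the eigenvalues of $A+G_n$ in uniformly random order. Then $(z_1,\dots,z_n)$ is a Coulomb mixture with intensity $\rho_1$. For almost every $w$, conditionally on $z_n=w$, the vector $(z_1,\dots,z_{n-1})$ is a Coulomb mixture with intensity $\rho_2(w,\cdot)/\rho_1(w)$.
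\end{lemma}

\begin{proof}
By the Jacobian formula for the Schur decomposition \cite[Chapter 6]{HKPV}, the density of $(z_1,\dots,z_n)$ is proportional to
\[ \prod_{j<k}|z_j-z_k|^2\iint\exp\big(-\|\operatorname{diag}(z_1,\dots,z_n)+Z-U^*AU\|_2^2\big)\,dZ\,dU. \]
Here $dU$ is Haar measure on the unitary group and $Z$ is strictly upper triangular. Put $a_k:=(U^*AU)_{kk}$. The integrand depends on $z_1,\dots,z_n$ only through $\prod_ke^{-|z_k-a_k|^2}$. This gives \eqref{eq:mixture} with $\phi_{a,k}(z)$ a constant multiple of $e^{\bar a_kz}$. Conditioning on $z_n=w$ changes the law of $a$, and multiplies each remaining $\phi_{a,k}(z)$ by a constant multiple of $z-w$. The formulas for the intensities follow from exchangeability.
\end{proof}

We now come to the anti-concentration inequality. Its proof ends with Esseen's form \cite{Es} of the Kolmogorov--Rogozin inequality: if $Y_1,\dots,Y_m$ are independent real random variables and $Y_j'$ is an independent copy of $Y_j$, then
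\begin{equation}\label{eq:KR}
\sup_{x\in\R}\Prob\Big(\sum_jY_j\in[x,x+1]\Big)\le C\Big(\sum_j\E\min\{1,|Y_j-Y_j'|^2\}\Big)^{-1/2}
\end{equation}
for an absolute constant $C$.

\begin{theorem}[Anti-concentration]\label{thm:anti}
For every $M\ge1$ there are $r,c_0\in(0,1)$ with the following property. Let $\Omega\subset\C$ be a bounded Borel set. Let $(z_1,\dots,z_m)$ be a Coulomb mixture whose intensity $\rho$ satisfies $M^{-1}\le\rho\le M$ almost everywhere within distance $2$ of $\Omega$. For a Borel function $f:\C\to\R$ and $|h|\le r$, set
\[ \mathcal E:=\int_\Omega\min\{1,|f(z+h)-f(z)|^2\}\,d^2z. \]
If $T\subset\R$ is a union of at most $c_0\sqrt{\mathcal E}$ closed intervals of length one, then
\[ \Prob\Big(\sum_{k=1}^mf(z_k)\notin T\Big)\ge c_0. \]
\end{theorem}

\begin{proof}
All constants in this proof depend only on $M$. We may assume $\mathcal E\ge1$, since otherwise $T$ is empty. In particular $h\ne0$. Write $\psi(z):=\min\{1,|f(z+h)-f(z)|^2\}$.

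\smallskip
\emph{Step 1: many points can be moved.}
Let $q_k$ be the conditional density of $z_k$ given $a$ and the other points. By \eqref{eq:mixture}, for every $z\in\C$ we can write
\[ q_k(w)=|F_{k,z}(w)|^2e^{-|w-z|^2} \]
with $F_{k,z}$ entire. Let $S_k(z)$ be the maximum of $|F_{k,z}(w)|$ over $|w-z|\le1$. The sub-mean value inequality gives $S_k(z)^2\le\pi^{-1}e^4\int_{B(z,2)}q_k$. Since $\E\sum_kq_k=\rho$ almost everywhere,
\[ \E\sum_kS_k(z)^2\le4e^4M,\qquad z\in\Omega. \]
Put $\eps:=(8e^4M^2)^{-1/2}$ and $r:=\eps/20$. Call the point $z_k$ \emph{mobile} if $q_k(z_k)>\eps^2S_k(z_k)^2$. At almost every $z\in\Omega$, the mobile points have intensity
\begin{equation}\label{eq:mobile}
\E\sum_kq_k(z)\one_{\{q_k(z)>\eps^2S_k(z)^2\}}\ge\rho(z)-4e^4M\eps^2\ge\frac1{2M}.
\end{equation}
Suppose $z_k=z$ is mobile and $|w-z|\le5r=\eps/4$. By the Schwarz lemma,
\[ |F_{k,z}(w)-F_{k,z}(z)|\le2S_k(z)|w-z|\le\tfrac12|F_{k,z}(z)|. \]
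Therefore a mobile point satisfies
\begin{equation}\label{eq:ratio}
\frac18\le\frac{q_k(w)}{q_k(z_k)}\le8\qquad\text{whenever }|w-z_k|\le5r.
\end{equation}
Since $q_k$ vanishes at the other points, none of them lies within $5r$ of a mobile point.

\smallskip
\emph{Step 2: reduction to two positions.}
Tile $\C$ by half-open squares of side $r$. Classify $z\in\Omega$ by the two grid coordinates of its square modulo $10$, and by the parity of $\lfloor\Re(z/h)\rfloor$. One of these $200$ classes, say $P$, satisfies $\int_P\psi\ge\mathcal E/200$. Let $P_\alpha$ be the nonempty intersections of $P$ with the squares, and let $c_\alpha$ be the centers of these squares. The sets $P_\alpha$ and $P_\alpha+h$ are disjoint by the parity condition, and both lie in $B(c_\alpha,2r)$. The disks $D_\alpha:=B(c_\alpha,3r)$ are disjoint.

Call $\alpha$ \emph{active} if $D_\alpha$ contains exactly one point and this point lies in $P_\alpha\cup(P_\alpha+h)$. We then write the point as
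\[ u_\alpha+s_\alpha h,\qquad u_\alpha\in P_\alpha,\quad s_\alpha\in\{0,1\}. \]
By Step 1, $\alpha$ is active whenever $P_\alpha$ contains a mobile point.

We claim that $W:=\sum_{\alpha\text{ active}}\psi(u_\alpha)$ satisfies
\begin{equation}\label{eq:second}
\E W^2\ll\mathcal E+\mathcal E^2\ll\mathcal E^2.
\end{equation}
Fix $\alpha\ne\beta$. Condition on $a$, on the event that $D_\alpha$ and $D_\beta$ contain exactly one point each, on the labels of these two points, and on all other points. The conditional density of the two points on $D_\alpha\times D_\beta$ has the form $|F(z,w)|^2e^{-|z-c_\alpha|^2-|w-c_\beta|^2}$ with $F$ entire. By the sub-mean value inequality, it is $O(r^{-4})$ on $B(c_\alpha,2r)\times B(c_\beta,2r)$. So the pair $(\alpha,\beta)$ contributes $O(\int_{P_\alpha}\psi\int_{P_\beta}\psi)$ to $\E W^2$. The same argument for one disk, together with $\psi\le1$, shows that $(\alpha,\alpha)$ contributes $O(\int_{P_\alpha}\psi)$. This proves \eqref{eq:second}.

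\smallskip
\emph{Step 3: an Ising model.}
Let $\mathcal F$ be generated by $a$, the set of active indices, the labels of the corresponding points, the $u_\alpha$, and the positions of all other labeled points. Changing the vector $s=(s_\alpha)$ leaves these data unchanged, and translations preserve Lebesgue measure. So the conditional law of $s$ given $\mathcal F$ is proportional to $p_a$, which is almost surely positive for every value of $s$. By \eqref{eq:mixture},
\[ \Prob(s\mid\mathcal F)\propto\exp\big(b\cdot s+\tfrac12s\cdot Js\big), \]
where $b$ and $J$ are $\mathcal F$-measurable, $J_{\alpha\alpha}=0$, and
\[ J_{\alpha\beta}=-2\log\left|1-\frac{h^2}{(u_\alpha-u_\beta)^2}\right|=2\Re\frac{h^2}{(u_\alpha-u_\beta)^2}+O\left(\frac{r^4}{|u_\alpha-u_\beta|^4}\right). \]
Indeed, $J_{\alpha\beta}$ is the mixed second difference of $2\log|u_\alpha-u_\beta+(s_\alpha-s_\beta)h|$.

We show that $\|J\|$ is bounded. The points $u_\alpha$ are $8r$-separated, so the error terms form a symmetric matrix with bounded absolute row sums. For the main term we use the Beurling transform $\mathcal S$. It is an isometry of $L^2(\C)$, and it sends $\one_{B(u,r)}$ to $-r^2(z-u)^{-2}\one_{\{|z-u|>r\}}$; see \cite[Chapter 4]{AIM}. For a real vector $x$, let $\varphi:=\sum_\alpha x_\alpha\one_{B(u_\alpha,r)}$. The mean value property gives
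\[ \pi r^4\Bigg|\sum_{\alpha\ne\beta}\frac{x_\alpha x_\beta}{(u_\alpha-u_\beta)^2}\Bigg|=\left|\int_\C\varphi\,\mathcal S\varphi\,d^2z\right|\le\pi r^2\sum_\alpha x_\alpha^2. \]
As $|h|\le r$, we conclude that $\|J\|\le L-1$ for an absolute constant $L$.

\smallskip
\emph{Step 4: conditional independence.}
The matrix $\Sigma:=J+LI$ is positive definite. Given $a$ and all the points, let $\zeta$ be a centered real Gaussian vector with covariance $\Sigma$, and put $y:=\Sigma s+\zeta$. Given $\mathcal F$, the joint density of $(s,y)$ is proportional to
\begin{multline*}
\exp\big(b\cdot s+\tfrac12s\cdot Js-\tfrac12(y-\Sigma s)\cdot\Sigma^{-1}(y-\Sigma s)\big)\\
=\exp\big(-\tfrac12y\cdot\Sigma^{-1}y\big)\prod_\alpha e^{\ell_\alpha s_\alpha},\qquad \ell_\alpha:=b_\alpha+y_\alpha-L/2.
\end{multline*}
Hence, given $\mathcal F$ and $y$, the $s_\alpha$ are independent Bernoulli variables with variances $v_\alpha:=e^{\ell_\alpha}/(1+e^{\ell_\alpha})^2$.

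Suppose $P_\alpha$ contains a mobile point $z_k$. Then $s_\alpha=0$, and
\[ \ell_\alpha=b_\alpha+(Js)_\alpha+\zeta_\alpha-\frac L2=\log\frac{q_k(z_k+h)}{q_k(z_k)}+\zeta_\alpha-\frac L2. \]
The logarithm is bounded by \eqref{eq:ratio}, and $\zeta_\alpha$ is conditionally normal with variance $L$. So the expectation of $v_\alpha$, given $a$ and all the points, is at least a positive absolute constant. By \eqref{eq:mobile}, the variable
\[ V:=\sum_{\alpha\text{ active}}\psi(u_\alpha)v_\alpha \]
satisfies $\E V\gg\int_P\psi\gg\mathcal E$. Since $V\le W$, the Paley--Zygmund inequality and \eqref{eq:second} give $\Prob(V\ge c_1\mathcal E)\ge c_1$ for some $c_1>0$.

Given $\mathcal F$ and $y$, the sum $\sum_kf(z_k)$ is a constant plus the sum of the independent variables $s_\alpha(f(u_\alpha+h)-f(u_\alpha))$. By \eqref{eq:KR}, it falls in a given interval of length one with conditional probability at most $C(2V)^{-1/2}$. On the event $\{V\ge c_1\mathcal E\}$, it therefore falls in $T$ with conditional probability at most $Cc_0(2c_1)^{-1/2}$. It remains to choose $c_0\le c_1/2$ so small that this is at most $1/2$.
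\end{proof}

To bound $\mathcal E$ from below for indicator functions, we use an isoperimetric inequality in which a small disk is discarded.

\begin{lemma}\label{lem:iso}
For every $\theta\in(0,1/2]$ there are $\delta,c\in(0,1)$ with the following property. Let $\Omega_0$ be an open disk of diameter $d$, and let $E$ be a Borel set with $\theta\le\area(E\cap\Omega_0)/\area(\Omega_0)\le1-\theta$. For all $w\in\C$ and $0<r\le d$, there is $h$ with $|h|\le r$ and
\[ \int_{\Omega_0\setminus B(w,2\delta d)}|\one_E(z+h)-\one_E(z)|\,d^2z\ge crd. \]
\end{lemma}

\begin{proof}
By scaling, we may assume $d=1$. Put $\Omega:=\Omega_0\setminus B(w,2\delta)$. The pairs $(x,y)\in\Omega_0^2$ for which the segment $[x,y]$ meets $B(w,2\delta)$ have measure $O(\sqrt\delta)$. Indeed, either $|x-w|\le\sqrt\delta$, or $y$ lies in a cone with apex $x$ and angle $O(\sqrt\delta)$. So, for small $\delta$, the pairs with $x\in E$, $y\notin E$, and $[x,y]\subset\Omega$ have measure at least some $c'>0$ depending only on $\theta$.

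Cut each such segment into $N:=\lceil1/r\rceil$ equal steps. At least one step has exactly one endpoint in $E$. Integrating over $x$ and $e:=y-x$, we get
\[ c'\le N\int_{|e|<1}\int_\Omega|\one_E(z+e/N)-\one_E(z)|\,d^2z\,d^2e. \]
Since $N\le2/r$, some $h=e/N$ has the required property with $c=c'/(2\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By Lemma \ref{lem:regular}, it suffices to prove the bound conditionally on $A$, uniformly over matrices $A$ that are $\kappa$-regular throughout $B(0,3R/4)$. Dilate the order and the sets $\Gamma_i$ by the factor $R$, keeping their names. Thus $\area(\Gamma_i)\le cR^2n^{-3/4}$, where $c$ will be chosen at the end. Let $\Omega_0:=B(0,R/2)$, and for $w\in\C$ define
\[ E_w:=\{z:z\prec w\},\qquad t(w):=\frac{\area(E_w\cap\Omega_0)}{\area(\Omega_0)},\qquad T_w:=\{i\in[n]:w\in\Gamma_i\}. \]

Let $U_0,U_1,\dots$ be independent and uniform on $\Omega_0$. For every $k$, the moment $\E\,t(U_0)^k$ is the probability that $U_0$ is the largest of $U_0,\dots,U_k$, which is $1/(k+1)$. Hence $t(U_0)$ is uniform on $[0,1]$. Also $\int_\C|T_w|\,d^2w\le cR^2n^{1/4}$, so $|T_w|>6cn^{1/4}$ only on a set of area at most $R^2/6<\area(\Omega_0)/4$. It follows that
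\[ \Omega_1:=\big\{w\in\Omega_0:\ \tfrac14\le t(w)\le\tfrac34,\ |T_w|\le6cn^{1/4}\big\} \]
has area at least $\area(\Omega_0)/4\gg n$.

Let $z_1,\dots,z_n$ be the eigenvalues of $A+G_n$ in uniformly random order; they are almost surely distinct. Let $\Prob_w$ be their conditional law given $z_n=w$. Under $\Prob_w$ the rank of $w$ is $1+\sum_{k<n}\one_{E_w}(z_k)$. By exchangeability, the expected number of eigenvalues that miss their regions equals
\begin{equation}\label{eq:palm}
\int_\C\rho_1(w)\,\Prob_w\Big(1+\sum_{k<n}\one_{E_w}(z_k)\notin T_w\Big)\,d^2w.
\end{equation}

Take $\delta$ from Lemma \ref{lem:iso} with $\theta=1/4$, and take $M$ from Theorem \ref{thm:corr}. Let $r$ and $c_0$ be the constants of Theorem \ref{thm:anti} for the parameter $M^2$. Fix $w\in\Omega_1$ and put $\Omega:=\Omega_0\setminus B(w,2\delta R)$. For large $n$, every point within distance $2$ of $\Omega$ lies in $B(0,3R/4)$ and is at least $\delta\sqrt n$ from $w$. By Lemma \ref{lem:mixture} and Theorem \ref{thm:corr}, for almost every such $w$, the vector $(z_1,\dots,z_{n-1})$ is a Coulomb mixture under $\Prob_w$ whose intensity at those points lies in $[M^{-2},M^2]$.

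Lemma \ref{lem:iso} provides $|h|\le r$ for which $f=\one_{E_w}$ has $\mathcal E\ge c_2\sqrt n$, where $c_2>0$ depends only on $\xi$. If $6c\le c_0\sqrt{c_2}$, then $T_w-1$ is covered by at most $c_0\sqrt{\mathcal E}$ intervals of length one. By Theorem \ref{thm:anti}, the probability in \eqref{eq:palm} is then at least $c_0$. So \eqref{eq:palm} is at least $c_0\area(\Omega_1)/M\ge c_3n$, where $c_3>0$ does not depend on $c$. The regularity event has probability at least $1/2$, so taking $c\le c_3/2$ proves the first assertion.

For the second assertion, return to the original scale and take $\Gamma_i:=B(\gamma_i,\sqrt{c/\pi}\,n^{-3/8})$. This gives $D(X_n,\prec)\ge c\sqrt{c/\pi}\,n^{-3/8}$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

With probability $1-o(1)$, all the $\lambda_i$ lie in a fixed disk, which we take to contain $B(0,2)$. Let $C_f$ bound $|f|$ on this disk. On this event, and conditionally on $X_n$, the sum $\sum_{i\in I_n}f(\lambda_i)$ has mean $(K_n/n)\sum_{i=1}^nf(\lambda_i)$ and variance at most $C_f^2K_n$. Since $K_n\le n/2$, the hypothesis implies that
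\[ \frac1{\sqrt{K_n}}\Bigg(\sum_{i=1}^nf(\lambda_i)-\frac{b_n}{1-K_n/n}\Bigg) \]
is tight.

Fix $\tau'\in(\tau,1)$. By Lemmas \ref{lem:regular} and \ref{lem:mixture} and Theorem \ref{thm:corr}, with probability at least $1/2$ the matrix $A$ is such that Theorem \ref{thm:anti} applies to the eigenvalues of $A+G_n$, with $\Omega=B(0,\tau'R)$ and a fixed $M$. Let $r$ and $c_0$ be the resulting constants. By tightness there is $L\ge2C_f$ such that, for every $n$, the sum $\sum_if(\lambda_i)$ lies in a deterministic interval of length $L\sqrt{K_n}$ with probability greater than $1-c_0/2$.

Apply Theorem \ref{thm:anti} to the function $z\mapsto f(z/R)/(L\sqrt{K_n})$. If $c_0\sqrt{\mathcal E}\ge1$, then the sum would leave that interval with probability at least $c_0/2$. Hence $\mathcal E<c_0^{-2}$. The truncation in $\mathcal E$ has no effect, because $L\sqrt{K_n}\ge2C_f$. After rescaling, we obtain
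\[ \int_{|z|<\tau'}|f(z+h)-f(z)|^2\,d^2z\le\frac{L^2K_n}{c_0^2R^2}\qquad\text{for }|h|\le r/R. \]
A shift of length at most $n^{-1/2}$ is a sum of $O(1)$ such shifts, so \eqref{eq:besov} follows from the triangle inequality in $L^2$.

If $K_n$ is bounded, take $n=\lfloor|h|^{-2}\rfloor$ to see that the integral in \eqref{eq:besov} is $O(|h|^2)$ as $h\to0$. This is the difference quotient criterion for $H^1_{\mathrm{loc}}$. If $f=\one_E$, choose $\tau$ so that both $E$ and its complement meet $B(0,\tau)$ in positive area. By Lemma \ref{lem:iso}, the left side of \eqref{eq:besov} is then $\gg n^{-1/2}$, and so $K_n\gg\sqrt n$. \qed

\section{Proof of Theorem \ref{thm:gin}}\label{sec:gin}

It suffices to prove \eqref{eq:spiral}. Indeed, \eqref{eq:best} then follows from the case $\omega=n^{-3/8}$ and Theorem \ref{thm:lower}. As in \cite{MM}, the upper bound rests on a variance estimate for initial segments. Define
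\[ s(z):=\lfloor|z|/\omega\rfloor+\frac{\arg z}{2\pi},\qquad \chi(s):=\omega se^{2\pi\sqrt{-1}s},\qquad S:=1+3/\omega. \]
The function $s(z)$ is nondecreasing for $\prec_\omega$, and $|z-\chi(s(z))|\le\omega$. If $|z|\le3$, then $s(z)<S$. On $[0,S]$ the curve $\chi$ is bounded and Lipschitz, with absolute constants. Let $N(s):=|\{i:s(\lambda_i)\le s\}|$.

We use Kostlan's theorem \cite{Ko}: the numbers $n|\lambda_i|^2$ are distributed, as a set, like independent gamma variables with shapes $1,\dots,n$. It implies in particular that
\begin{equation}\label{eq:outside}
\E\sum_{i=1}^n|\lambda_i|\one_{\{|\lambda_i|>3\}}=O(1).
\end{equation}

\begin{lemma}\label{lem:var}
We have $\var N(s)\ll\sqrt n$, uniformly for $0<\omega\le1$ and $0\le s\le S$.
\end{lemma}

\begin{proof}
The eigenvalues of $G_n$ form a determinantal process with the projection kernel
\[ \mathcal K_n(z,w)=\frac1\pi e^{-(|z|^2+|w|^2)/2}\sum_{k=0}^{n-1}\frac{(z\bar w)^k}{k!}; \]
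see \cite{HKPV}. So the linear statistic with test function $\varphi$ has variance
\begin{equation}\label{eq:detvar}
\frac12\iint|\varphi(z)-\varphi(w)|^2|\mathcal K_n(z,w)|^2\,d^2z\,d^2w.
\end{equation}
Now $N(s)$ counts the eigenvalues of $G_n$ in $B_1\cup(B_2\cap W)$, where $B_1,B_2$ are centered disks of radius $O(\sqrt n)$ and $W$ is a wedge with apex $0$. Two points separated by this set are separated by $B_1$, $B_2$, or $W$. By \eqref{eq:detvar}, it suffices to treat disks and wedges separately.

Let $Y,Y'$ be independent Poisson variables with mean $x$. By Kostlan's theorem, the number of eigenvalues in $B(0,\sqrt x)$ has variance
\[ \sum_{k=1}^n\Prob(Y\ge k)\Prob(Y'<k)\le\E(Y-Y')_+\le\sqrt x. \]

For a wedge we average over rotations, which preserve the law of the eigenvalues. A uniformly rotated wedge separates $z$ from $w$ with probability at most $\min\{1,|z-w|/|z|\}$. So the variance is at most
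\[ \iint\min\left\{1,\frac{|z-w|}{|z|}\right\}|\mathcal K_n(z,w)|^2\,d^2z\,d^2w. \]
We have $\iint|\mathcal K_n|^2=n$, and \eqref{eq:detvar} gives $\iint|z-w|^2|\mathcal K_n|^2=2\var(\tr G_n)=2n$. By the Cauchy--Schwarz inequality, the region $|z|\ge\sqrt n/2$ contributes $O(\sqrt n)$. For $|z|<\sqrt n/2$ we compare with the kernel $\mathcal K_\infty$, for which $|\mathcal K_\infty(z,w)|^2=\pi^{-2}e^{-|z-w|^2}$. The integral
\[ \int|\mathcal K_\infty(z,w)-\mathcal K_n(z,w)|^2\,d^2w=\frac1\pi e^{-|z|^2}\sum_{k\ge n}\frac{|z|^{2k}}{k!} \]
is exponentially small in $n$. So this region contributes $O\big(1+\int_{|z|<\sqrt n}|z|^{-1}\,d^2z\big)=O(\sqrt n)$.
\end{proof}

From now on, label the eigenvalues $\lambda_i$ in increasing order for $\prec_\omega$. The function $\E N(s)$ is continuous and increases from $0$ to $n$. Choose $t_i$ with $\E N(t_i)=i-1/2$, and put
\[ \hat s_i:=\min\{s(\lambda_i),S\},\qquad \hat t_i:=\min\{t_i,S\}. \]
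Both sequences are nondecreasing, and $|\{i:t_i\le s\}|$ is within one of $\E N(s)$. By Lemma \ref{lem:var},
\begin{equation}\label{eq:param}
\E\sum_{i=1}^n|\hat s_i-\hat t_i|=\int_0^S\E\big|N(s)-|\{i:t_i\le s\}|\big|\,ds\ll\frac{n^{1/4}}\omega.
\end{equation}
With the predicted locations $\gamma_i:=\chi(\hat t_i)$, we have
\[ |\lambda_i-\gamma_i|\ll\omega+|\hat s_i-\hat t_i|+|\lambda_i|\one_{\{|\lambda_i|>3\}}. \]
The upper bound in \eqref{eq:spiral} now follows from \eqref{eq:outside} and \eqref{eq:param}.

For the lower bound, let $\gamma_1,\dots,\gamma_n$ be arbitrary, and let $c$ be the constant of Theorem \ref{thm:lower} for $G_n$. Put $\ell:=Ln^{-3/4}/\omega$, where $L$ is a constant, and define
\[ \Lambda_i:=\{z:|z|\le3,\ |s(z)-\hat t_i|\le\ell\}. \]
By \eqref{eq:outside}, \eqref{eq:param}, and Markov's inequality, we can fix $L$ so that the expected number of $i$ with $\lambda_i\notin\Lambda_i$ is at most $cn/2$.

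For large $n$ we have $\ell<1/2$. So $\Lambda_i$ consists of at most two annular sectors, each of radial width at most $\omega$ and angle at most $4\pi\ell$. A disk of radius $d$ meets the centered circles whose radii lie in an interval of length $2d$, and it meets each of them in an arc of length at most $2\pi d$. Hence
\[ \area\big(\Lambda_i\cap B(\gamma_i,d)\big)\ll d\min\{\ell,\omega\}. \]
Take $d:=\eps\max\{\omega,n^{-3/4}/\omega\}$ with $\eps>0$ a small constant. Then these areas are at most $cn^{-3/4}$, and Theorem \ref{thm:lower} applies to $\Gamma_i:=\Lambda_i\cap B(\gamma_i,d)$. The expected number of $i$ with $|\lambda_i-\gamma_i|\ge d$ is therefore at least $cn/2$. Thus $D(G_n,\prec_\omega)\ge cd/2$, as required. \qed

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}

We choose the atom variable so that any one eigenvalue determines the whole spectrum. An order can then encode the optimal matching.

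There is a nonempty compact perfect set $\mathcal C\subset\R$ whose elements are algebraically independent over $\mathbb Q$; see \cite{vN,My}. Let $\theta$ have a law on $\mathcal C$ without point masses, let $e$ be a fair random sign, and let $q$ be symmetric with finitely many values, all rational. Take these three variables independent, fix a rational $\eps>0$, and put
\[ \eta:=q+\eps e\theta,\qquad \xi:=\beta(\eta+\sqrt{-1}\,\eta'). \]
Here $\eta'$ is an independent copy of $\eta$, and $\beta>0$ is chosen so that $\E|\xi|^2=1$. Then $\xi$ is bounded and centered, and its real and imaginary parts are iid without point masses. Its law approaches the standard complex normal law when $\eps\to0$ and $q$ approaches a standard real normal variable in law and in variance.

Write $Y:=X_n/\beta=(y_{jk})$, where $y_{jk}$ is built from $\theta_{jk},\theta_{jk}'\in\mathcal C$. Call a realization \emph{generic} if these $2n^2$ elements of $\mathcal C$ are distinct. This holds almost surely.

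\begin{lemma}\label{lem:generic}
A generic realization has $n$ distinct eigenvalues. The spectra of two generic realizations are either equal or disjoint.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field generated by $\sqrt{-1}$ and $\mathcal C$. Given a generic realization, let $\mathbb F_0$ be the field generated by $\sqrt{-1}$ and $\mathcal C\setminus\{\theta_{jk}:j,k\in[n]\}$. Each $y_{jk}$ is a nonconstant affine function of $\theta_{jk}$ with coefficients in $\mathbb F_0$. So $\mathbb F$ is the field of rational functions over $\mathbb F_0$ in the $n^2$ independent variables $y_{jk}$.

The polynomial $\det(x-Y)$ is irreducible over $\mathbb F$. Indeed, by Gauss's lemma any monic factors would have coefficients in $\mathbb F_0[(y_{jk})]$. Specializing $Y$ to a companion matrix would then factor $x^n-u$ in $\mathbb F_0[u,x]$, which is impossible. Hence $\det(x-Y)$ has distinct roots, and it is the minimal polynomial over $\mathbb F$ of each of them. The lemma follows because $\mathbb F$ does not depend on the realization.
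\end{proof}

Jalowy \cite[Corollary 2]{Ja} proved that $\E W_1(\mu_n,\mud)\le n^{-1/2+o(1)}$ when the entries are centered and normalized, have all moments finite, and have independent real and imaginary parts. This applies to $\xi$. Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of one realization of $X_n/\sqrt n$ for which $W_1(\mu_n,\mud)$ is at most its mean. The $W_1$ distance between two $n$-point empirical measures is attained by a permutation $\pi$. So the triangle inequality gives
\begin{equation}\label{eq:match}
\E\min_\pi\frac1n\sum_{i=1}^n|\lambda_i-\gamma_{\pi(i)}|\le n^{-1/2+o(1)}.
\end{equation}

Let $\mathcal Y$ be the set of realizations of $X_n/\sqrt n$ in which the $2n^2$ elements of $\mathcal C$ are $\delta_n$-separated. Choose $\delta_n>0$ so that $\mathcal Y$ has probability at least $1-n^{-2}$. The set $\mathcal Y$ is compact, and so is the union $\mathcal Z$ of the spectra of its members. By Lemma \ref{lem:generic}, each $z\in\mathcal Z$ is a root of exactly one of their characteristic polynomials. The map from $z$ to this polynomial has a compact graph, so it is continuous.

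For $z\in\mathcal Z$, list the roots of its polynomial in lexicographic order, and take the lexicographically first permutation attaining the minimum in \eqref{eq:match}. Let $\iota(z)\in[n]$ be the index that this permutation assigns to $z$. Put $\iota:=0$ outside $\mathcal Z$. The function $\iota$ is Borel. Let $\prec_n$ compare the triples $(\iota(z),\Re z,\Im z)$ lexicographically.

On $\mathcal Y$, the $i$th eigenvalue for $\prec_n$ is exactly the one matched to $\gamma_i$. Outside $\mathcal Y$ each error is $O(\sqrt n)$, because $\xi$ is bounded. By \eqref{eq:match},
\[ D(X_n,\prec_n)\le n^{-1/2+o(1)}+O(n^{-3/2}), \]
and the proof is complete. \qed

\appendix

\section{Correlation functions}\label{sec:corr}

Here we prove Theorem \ref{thm:corr}. The method, which combines a partial Schur decomposition, a duality formula, and Laplace's method, is that of Maltsev and Osman \cite{MO}. Their asymptotics concern points at microscopic distances. We need only orders of magnitude, but for points that are far apart.

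For an $m\times m$ matrix $B$ and a unit vector $v$, let $B_v$ be the compression of $B$ to $v^\perp$. We write $\E_v$ for the average over the unit sphere, and $G$ for a complex Ginibre matrix of the appropriate size. In our normalization, the formulas of \cite[Corollary 4.2 and (5.6)]{MO} read
\begin{align}
\rho_1(z_1)&=\frac1{\pi(n-1)!}\,\E_v\Big[e^{-\|(A-z_1)v\|^2}\,\E|\det(A_v-z_1+G)|^2\Big],\label{eq:rho1}\\
\rho_2(z_1,z_2)&=\frac{|z_1-z_2|^2}{\pi^2(n-1)!(n-2)!}\,\E_v\E_{v'}\Big[e^{-\|(A-z_1)v\|^2-\|(A_v-z_2)v'\|^2}\notag\\
&\hspace{12em}\times\E\prod_{j=1}^2|\det((A_v)_{v'}-z_j+G)|^2\Big],\label{eq:rho2}
\end{align}
where $v'$ ranges over the unit sphere of $v^\perp$. They are exact and hold for every $A$. Below, constants depend only on $\kappa$ and $\delta$.

Call an $m\times m$ matrix $B$ \emph{admissible} if
\[ n-2\le m\le n,\qquad \|B\|^2\le n/\kappa,\qquad \tr(B^*B+\kappa n)^{-1}\ge1. \]
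For any $B$ and $v$ we have
\begin{equation}\label{eq:compress}
(B^*B)_v=B_v^*B_v+yy^*
\end{equation}
for a vector $y$ with $\|y\|\le\|B\|$. By interlacing, a compression therefore lowers $\tr(B^*B+\kappa n)^{-1}$ by at most $1/(\kappa n)$. So if $A$ is $\kappa$-regular at $z$ and $n$ is large, then $A-z$, $A_v-z$, and $(A_v)_{v'}-z$ are admissible for all $v,v'$.

For admissible $B$, let
\[ \Psi_B(s):=\log\det(B^*B+s)-s. \]
This function is concave on $(0,\infty)$. Its maximizer $s_B$ solves $\tr(B^*B+s_B)^{-1}=1$ and lies in $[\kappa n,n]$. Put $\Phi(B):=e^{\Psi_B(s_B)}$. On $[\kappa n/2,2n]$ we have $-\Psi_B''=\Theta(1/n)$ and $\Psi_B'''=O(n^{-2})$. Moreover, $-\Psi_B''\gg1/n$ on $(0,2n]$ and $\Psi_B'\le-1/2$ on $[2n,\infty)$. Hence
\begin{equation}\label{eq:concave}
\Psi_B(s)-\Psi_B(s_B)\le-c\min\big\{(s-s_B)^2/n,\ |s-s_B|\big\},\qquad s>0.
\end{equation}

\begin{lemma}\label{lem:sphere}
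If the $m\times m$ matrix $B$ is admissible, then
\[ \frac1{(m-1)!}\,\E_ve^{-\|Bv\|^2}=\Theta\big(\sqrt n/\Phi(B)\big). \]
If $B_v$ is also admissible, then $\Phi(B_v)=\Theta(\Phi(B)/n)$.
\end{lemma}

\begin{proof}
Let $u$ be a centered complex Gaussian vector with covariance $(B^*B+s_B)^{-1}$, and let $p$ be the density of $\|u\|^2$. Polar coordinates give
\[ p(1)=\frac{\Phi(B)}{(m-1)!}\,\E_ve^{-\|Bv\|^2}. \]
The variable $\|u\|^2$ is a sum of independent exponential variables, so $p$ is log-concave. Its mean is $1$ and its variance is $-\Psi_B''(s_B)=\Theta(1/n)$. A log-concave density with unit variance takes a value in $[1/8,1]$ at its mean \cite[Lemma 5.5]{LV}. Thus $p(1)=\Theta(\sqrt n)$.

By Cramer's rule, $\det((B^*B)_v+s)=\det(B^*B+s)\,v^*(B^*B+s)^{-1}v$. Together with \eqref{eq:compress}, this gives
\[ \frac s{(s+\|B\|^2)^2}\le\frac{\det(B_v^*B_v+s)}{\det(B^*B+s)}\le\frac1s. \]
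Both bounds are $\Theta(1/n)$ on $[\kappa n,n]$, and this interval contains both maximizers.
\end{proof}

\begin{lemma}\label{lem:dets}
If $B$ is admissible, then $\E|\det(B+G)|^2=\Theta(\sqrt n\,\Phi(B))$. If $B_1,B_2$ are admissible and $B_1-B_2=\zeta I$ with $|\zeta|\ge\delta\sqrt n$, then
\[ \E|\det(B_1+G)\det(B_2+G)|^2=\Theta\big(n\,\Phi(B_1)\Phi(B_2)\big). \]
\end{lemma}

\begin{proof}
We use a standard duality formula. For $m\times m$ matrices $B_1,\dots,B_k$, put $\mathcal B:=B_1\oplus\dots\oplus B_k$ and
\[ \mathcal M(Q):=\begin{pmatrix}\mathcal B&Q\otimes I_m\\-Q^*\otimes I_m&\mathcal B^*\end{pmatrix},\qquad Q\in\C^{k\times k}. \]
Then
\begin{equation}\label{eq:dual}
\E\prod_{j=1}^k|\det(B_j+G)|^2=\pi^{-k^2}\int e^{-\|Q\|_2^2}\det\mathcal M(Q)\,dQ.
\end{equation}
To verify this, write $\det(B_j+G)$ and $\det(B_j+G)^*$ as Berezin integrals over anticommuting vectors $\bar\psi_j,\psi_j$ and $\bar\chi_j,\chi_j$. Averaging over $G$ produces the factor $\exp(-\sum_{j,l}(\bar\psi_j\cdot\chi_l)(\bar\chi_l\cdot\psi_j))$. The same factor is the Gaussian average over $Q$ of $\exp(\sum_{j,l}(Q_{jl}\,\bar\psi_j\cdot\chi_l-\overline{Q_{jl}}\,\bar\chi_l\cdot\psi_j))$. Integrating out the anticommuting vectors gives \eqref{eq:dual}.

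For $k=1$, the right side of \eqref{eq:dual} is $\int_0^\infty e^{\Psi_B(s)}\,ds$. The first claim follows from \eqref{eq:concave} and the bound on $\Psi_B''$.

Now let $k=2$. Write $\Psi_j,s_j,\Phi_j$ for the quantities attached to $B_j$, and let $y:=(Q_{12},Q_{21})$, viewed as a vector in $\R^4$.

\smallskip
\emph{Step 1: a bound on the integrand.}
The matrix $\mathcal N:=\mathcal M\mathcal M^*$ is a $4\times4$ array of $m\times m$ blocks. Its diagonal blocks are $B_jB_j^*+(QQ^*)_{jj}$ and $B_j^*B_j+(Q^*Q)_{jj}$ for $j=1,2$. Its upper right quarter is the commutator of $Q\otimes I_m$ and $\mathcal B$, which contains the blocks $-\zeta Q_{12}I_m$ and $\zeta Q_{21}I_m$.

Let $\mathcal N_0$ be the block diagonal part of $\mathcal N$, and write $\mathcal N_0^{-1/2}\mathcal N\mathcal N_0^{-1/2}=I+Y$. This matrix is positive semidefinite with four identity blocks on the diagonal. So $\tr Y=0$, and the spectrum of $Y$ lies in $[-1,3]$. On that interval $\log(1+t)\le t-t^2/8$. Hence $\det\mathcal N\le e^{-\|Y\|_2^2/8}\det\mathcal N_0$, which gives
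\begin{equation}\label{eq:fischer}
e^{-\|Q\|_2^2}|\det\mathcal M|\le\exp\Bigg(\frac12\sum_{j=1}^2\big[\Psi_j((QQ^*)_{jj})+\Psi_j((Q^*Q)_{jj})\big]-\frac{\|Y\|_2^2}{16}\Bigg).
\end{equation}
If $\|Q\|_2^2>8n$, then some $(QQ^*)_{jj}$ is at least $\|Q\|_2^2/2>4n$. By \eqref{eq:concave}, the right side of \eqref{eq:fischer} is then at most $\Phi_1\Phi_2e^{-c\|Q\|_2^2}$. This region contributes $o(\Phi_1\Phi_2)$ to \eqref{eq:dual}. If $\|Q\|_2^2\le8n$, then $\|\mathcal N_0\|\ll n$, and so
\begin{equation}\label{eq:gain}
\|Y\|_2^2\ge\frac{\|\mathcal N-\mathcal N_0\|_2^2}{\|\mathcal N_0\|^2}\ge\frac{m|\zeta|^2|y|^2}{\|\mathcal N_0\|^2}\gg|y|^2.
\end{equation}

Multiplying $Q$ by a diagonal unitary matrix does not change $\det\mathcal M$. We may therefore integrate out the phases of $Q_{11},Q_{22}$ and substitute $Q_{jj}=(s_j+\sqrt n\,x_j)^{1/2}>0$. This gives
\begin{equation}\label{eq:H}
\frac{\E|\det(B_1+G)\det(B_2+G)|^2}{n\,\Phi_1\Phi_2}=\frac1{\pi^2}\int_{\R^6}H_n(x,y)\,dx\,dy+o(1).
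\end{equation}
Here $H_n:=e^{-\|Q\|_2^2}\det\mathcal M/(\Phi_1\Phi_2)$ where the substitution is defined and $\|Q\|_2^2\le8n$, and $H_n:=0$ elsewhere. On the support of $H_n$, the number $(QQ^*)_{jj}-s_j$ is $O(n)$, and it differs from $\sqrt n\,x_j$ by at most $|y|^2\le\sqrt{8n}\,|y|$. So \eqref{eq:concave}, \eqref{eq:fischer}, and \eqref{eq:gain} imply
\begin{equation}\label{eq:dom}
|H_n(x,y)|\le e^{-c(|x|^2+|y|^2)}.
\end{equation}
This proves the upper bound in the second claim.

\smallskip
\emph{Step 2: the integral does not tend to zero.}
Fix $(x,y)$. Write $\mathcal M=\mathcal M_0+\mathcal M_1$, where $\mathcal M_0$ is obtained by setting $y=0$. The matrix $\mathcal M_0$ is a direct sum of two matrices, one for each $j$, and $\|\mathcal M_0^{-1}\|\le1/\min_jQ_{jj}\ll n^{-1/2}$. By Taylor's formula,
\[ \frac{e^{-Q_{11}^2-Q_{22}^2}\det\mathcal M_0}{\Phi_1\Phi_2}=\prod_{j=1}^2e^{\Psi_j(s_j+\sqrt n\,x_j)-\Psi_j(s_j)}=\exp\Bigg(\frac n2\sum_{j=1}^2\Psi_j''(s_j)x_j^2+o(1)\Bigg). \]
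The matrix $\mathcal M_1$ is real-linear in $y$, has norm at most $|y|$, and exchanges the two summands. So $Z:=\mathcal M_0^{-1}\mathcal M_1$ has trace zero and norm $O(n^{-1/2})$, and
\[ \det(I+Z)=\exp\big(-\tfrac12\tr Z^2+O(n^{-1/2})\big),\qquad \tr Z^2=O(1). \]
Replacing $x$ by $0$ changes $\mathcal M_0^{-1}$ by $O(1/n)$ in norm, and hence changes $\tr Z^2$ by $O(n^{-1/2})$. We conclude that
\[ H_n(x,y)=\exp\big(-q_n(x,y)+o(1)\big), \]
where $q_n$ is a complex-valued quadratic form on $\R^6$ with bounded coefficients.

Suppose that the left side of \eqref{eq:H} tends to zero along some sequence of pairs $(B_1,B_2)$ with $n\to\infty$. Pass to a subsequence on which $q_n\to q$. By \eqref{eq:dom}, the form $\Re q$ is positive definite. By dominated convergence, the integral in \eqref{eq:H} tends to $\int_{\R^6}e^{-q}$. The square of this Gaussian integral is $\pi^6/\det q\ne0$, a contradiction. The left side of \eqref{eq:H} is nonnegative, so it is bounded below by a positive constant.
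\end{proof}

\subsection{Proof of Theorem \ref{thm:corr}}

Put $\Phi_j:=\Phi(A-z_j)$. By Lemma \ref{lem:sphere}, uniformly in $v$ and $v'$,
\[ \Phi(A_v-z_j)=\Theta(\Phi_j/n),\qquad \Phi((A_v)_{v'}-z_j)=\Theta(\Phi_j/n^2). \]
Inserting Lemmas \ref{lem:sphere} and \ref{lem:dets} into \eqref{eq:rho1}, we get
\[ \rho_1(z_1)=\Theta\left(\frac{\sqrt n}{\Phi_1}\cdot\sqrt n\,\frac{\Phi_1}n\right)=\Theta(1). \]
Regularity at both points implies $|z_1-z_2|\le2\sqrt{n/\kappa}$, so $|z_1-z_2|^2=\Theta(n)$. In \eqref{eq:rho2} we average first over $G$, then over $v'$, and then over $v$. This gives
\[ \rho_2(z_1,z_2)=\Theta\left(n\cdot\frac{\sqrt n}{\Phi_1}\cdot\frac{n^{3/2}}{\Phi_2}\cdot n\,\frac{\Phi_1\Phi_2}{n^4}\right)=\Theta(1), \]
as claimed. \qed

\end{document}
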